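# Dimension-Free Limits on Improving Mixed-Monotone Interval Observers for Leaky Sign-Stable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the mixed-monotone interval observer of Khajenejad, Shoaib and Yong can be improved. We consider continuous-time networks in which each state has a linear leak, each coupling derivative lies between zero and a known signed bound, and sensors read individual states. Known inputs may modulate the couplings. Here the observer converges when a gain matrix has spectral radius $\rho<1$.

We prove a converse: if every plant with the given bounds has a convergent observer of any kind, then $\rho\le 96\chi$. The explicit number $\chi\ge1$ exceeds one only if some unmeasured negative feedback cycle has a time constant larger than the sum of its others. For every signed graph with a cycle and every choice of time constants, suitable coupling bounds approach $\rho=\chi$, so the estimate is sharp up to the constant. Designs certified by a common quadratic Lyapunov function require $\rho<23$, however large $\chi$ is. Finally, if the time constants are unrestricted, it is NP-hard to approximate the largest tolerable coupling strength within a factor $2^{n^p}$, for any fixed $p$, where $n$ is the state dimension.

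## I. Introduction

An interval observer returns guaranteed upper and lower bounds on the state of a plant. For nonlinear plants, its convergence is usually certified from entrywise Jacobian bounds, through a positive comparison system in which couplings are replaced by their absolute values. When this test fails, a designer would like to know whether a better observer could succeed, or whether the bounds are too wide for any observer.

Khajenejad, Shoaib and Yong [1] built interval observers from Jacobian sign-stable (JSS) decompositions and gave sufficient linear matrix inequality (LMI) conditions for convergence. They also noted that changing coordinates may help. Later work added disturbances, further gains and optimal tuning of the comparison system [2], [3]. For linear plants, systematic and non-square coordinate changes are available [4], [5]. A recent numerical comparison of set-based observers is [6]. These works enlarge or compare families of designs, whereas we ask for a limit that holds for all of them.

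The comparison test is the M-matrix condition of Šiljak's theory of connective stability [7]. It is exact for cooperative systems, where it can be expressed through cycle gains [8]. Up to a boundary case, it is also necessary for signed systems if arbitrary off-diagonal *delays* are allowed [9]. Our plants have no delays. For general interval matrices, Rump's comparison with the Perron root concerns nonsingularity and loses a factor proportional to the dimension [10]. The dimension-free theorem of Ben-Tal and Nemirovski [11] compares a relaxation with quadratic stability, not with stability itself. A single negative loop is well known to tolerate gains above one [12], [13]. For general switched systems, exact stability questions are NP-hard [14] or undecidable [15].

This paper treats networks with a diagonal leak and JSS couplings whose derivatives may vanish. Its contributions are as follows.

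1. For each signed graph and each set of time constants, we determine within a factor of 96 the largest factor by which any observer can outperform the comparison test, over all coupling bounds (Theorem 1). The competitor may use any coordinates, memory and set representation. In particular, the factor is at most 96 for equal time constants, regardless of the network's size.
2. The factor is unbounded on stiff negative cycles, but designs certified by a common quadratic Lyapunov function never gain a factor of 23 (Theorem 2).
3. Unless P = NP, no polynomial-time test recovers the available improvement on all stiff networks, even within an exponential factor (Theorem 3).

To our knowledge these results are new. Like the test they assess, they concern guarantees for *all* plants with given Jacobian bounds. A particular plant may be easier to observe. We have not optimized the constants.

## II. Preliminaries

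*Notation.* Inequalities and absolute values of matrices are entrywise. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. The norm $\|\cdot\|$ is the maximum norm unless stated otherwise, $\rho(\cdot)$ is the spectral radius, and $\mathbf 1$ is the vector of ones.

**Definition 1 (Signed Graphs and Cycles).** A signed graph is a matrix $\Sigma\in\{0,\pm1\}^{n\times n}$ with zero diagonal. It has an edge $j\to i$ of sign $\Sigma_{ij}$ whenever $\Sigma_{ij}\ne0$. A *cycle* $\gamma$ is a directed cycle without repeated nodes. Its length is $|\gamma|\ge2$, and its sign is the product of its edge signs. For a matrix $B\ge0$ and a walk $\omega$, $B(\omega)$ is the product of the entries $B_{ij}$ over the steps $j\to i$ of $\omega$. For a subgraph $H$, the matrix $B_H$ keeps only the entries on edges of $H$.

An *excursion* at $v$ is a closed walk of positive length that meets $v$ only at its ends. Cut it at the last visit to its second node, then at the last visit to the node that follows, and so on. This *loop erasure* [16] produces a cycle through $v$ and, at each other node of that cycle, a possibly empty closed walk avoiding $v$. These pieces determine the excursion.

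**Definition 2 (Stiffness).** Let $D=\mathrm{diag}(d_i)$ with $d_i>0$, and let $\tau_i=1/d_i$ be the time constants. For a cycle $\gamma$, let $v$ be a node of $\gamma$ with the largest time constant, and put

$$\kappa(\gamma)=\frac{\tau_v}{\sum_{i\in\gamma,\ i\neq v}\tau_i},\qquad 
\chi(\Sigma,D)=\max\Big(\{1\}\cup\{\kappa(\gamma)^{1/|\gamma|}:\gamma\text{ a negative cycle}\}\Big).$$

**Proposition 1 (Nonnegative Matrices [17]).** Let $B\ge0$.

1. The matrix $-D+DB$ is Hurwitz if and only if $\rho(B)<1$, if and only if $Bp<p$ for some $p>0$.
2. If $Bp\ge rp$ for some nonzero $p\ge0$, then $\rho(B)\ge r$.
3. The series $\sum_k\operatorname{tr}B^k$ converges if and only if $\rho(B)<1$.
4. $\rho(B)$ is monotone in the entries of $B$, and $\mathbf 1^\top B^N\mathbf 1\ge\rho(B)^N$.

**Proposition 2 (Two Disjoint Paths [18]).** Given a directed graph and four distinct nodes $\alpha_1,\beta_1,\alpha_2,\beta_2$, it is NP-complete to decide whether there are node-disjoint paths from $\alpha_1$ to $\beta_1$ and from $\alpha_2$ to $\beta_2$.

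## III. Problem Formulation

***System Assumptions.*** Consider the continuous-time (CT) plant

$$\dot x=-\tilde Dx+\phi(x,u),\qquad y_i=h_i(x_i)\quad(n<i\le n+l),\tag{1}$$

where $x\in\mathbb R^{n+l}$, $l\ge0$, and $\tilde D=\mathrm{diag}(d_i)$ with $d_i>0$. The first $n$ states are unmeasured.

**Assumption 1.** The initial state lies in a known box $[\underline x_0,\overline x_0]$. The output and the measurable, locally bounded input are known.

**Assumption 2.** The map $\phi$ is known, continuous, and continuously differentiable in $x$. For a known matrix $\tilde W$ with zero diagonal, $\partial\phi_i/\partial x_j$ always lies between $0$ and $\tilde W_{ij}$. Each $h_i$ is known and satisfies $0<\underline c\le h_i'\le\overline c$.

Thus (1) is a JSS decomposition in the sense of [1] whose linear part is diagonal. Networks with monotone saturating couplings and no self-coupling are typical examples. Let $D$ and $W$ be the leading $n\times n$ blocks of $\tilde D$ and $\tilde W$, and define the *gain matrix*

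$$B=D^{-1}|W|.$$

We say that $W$ *conforms* to $\Sigma$ if each $W_{ij}$ is a nonnegative multiple of $\Sigma_{ij}$.

**Definition 3 (Interval Observer).** An interval observer is any causal map from $(\underline x_0,\overline x_0,u,y)$ to signals $\underline x,\overline x$ such that, for every initial box, initial state in it and input, $\underline x(t)\le x(t)\le\overline x(t)$ for all $t$ and $\overline x(t)-\underline x(t)\to0$.

**Definition 4 (Estimable Bounds).** The bounds are *estimable* if every plant (1) that satisfies them has an interval observer. The observer may depend on the plant.

We show below that estimability depends only on $(D,W)$, and that the comparison test for the observer of [1] is $\rho(B)<1$. Since $\rho(B)$ scales linearly with $W$, the following quantity measures the room for improvement.

**Problem 1.** For a signed graph $\Sigma$ and leak rates $D$, determine

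$$\Gamma(\Sigma,D)=\sup\{\rho(D^{-1}|W|):\ W\text{ conforms to }\Sigma,\ (D,W)\text{ is estimable}\},$$

and find how much of this improvement is available to quadratic or polynomial-time tests.

## IV. Limits of Improvement

### A. The Baseline Observer and the Error System

Let $\phi_{d,i}(a,b,u)$ be $\phi_i$ evaluated at the point whose $j$th coordinate is $a_j$ if $\tilde W_{ij}\ge0$ and $b_j$ otherwise. With a gain $\ell\ge0$ on each measured state, the observer of [1] becomes

$$\begin{aligned}\dot{\overline x}_i&=-d_i\overline x_i+\phi_{d,i}(\overline x,\underline x,u)+\ell\,(y_i-h_i(\overline x_i)),\\ \dot{\underline x}_i&=-d_i\underline x_i+\phi_{d,i}(\underline x,\overline x,u)+\ell\,(y_i-h_i(\underline x_i)),\end{aligned}\tag{2}$$

where the last terms are absent for $i\le n$. It satisfies $\underline x\le x\le\overline x$ by [1, Theorem 1].

More generally, [1] allows any gain $L$ and any vertices $A,C$ of the Jacobian boxes of the vector field and output map. With the increment bound of [3, Proposition 3], the width $\varepsilon=\overline x-\underline x$ obeys

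$$\dot\varepsilon\le\big((A-LC)^{\mathrm m}+F_\phi+|L|F_\psi\big)\varepsilon.\tag{3}$$

Here $F_\phi,F_\psi$ are the entrywise widths of the two boxes, and the superscript $\mathrm m$ replaces off-diagonal entries by their absolute values. The LMIs of [1] are designed to ensure that this comparison matrix is Hurwitz.

**Lemma 1 (Comparison Test).** *The matrix in (3) can be made Hurwitz if and only if $\rho(B)<1$. In that case (2) is an interval observer for large $\ell$.*

*Proof.* The first $n$ columns of $C$ and $F_\psi$ vanish. So the leading block of the Metzler matrix in (3) is at least $-D+|W|$, which gives necessity.

For (2), the matrix is $-\tilde D+|\tilde W|-\ell\underline c\,\mathrm{diag}(0_n,I_l)$. Take $p>0$ with $Bp<p$, extend it by sufficiently small positive entries, and then take $\ell$ large. The matrix maps this positive vector to a negative one, so it is Hurwitz. ∎

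Arbitrary observers are governed by the system

$$\dot z_i=-d_iz_i+\sum_{j=1}^n\theta_{ij}(t)W_{ij}z_j,\qquad 1\le i\le n,\tag{4}$$

with arbitrary measurable *gates* $\theta_{ij}(t)\in[0,1]$. Call (4) *stable* if all its solutions tend to zero. Stability passes to subgraphs, since gates can be closed. The next reduction uses standard arguments (cf. [19]).

**Lemma 2 (Estimability).** *The bounds are estimable if and only if (4) is stable. In that case there are $M,\lambda>0$ such that every solution satisfies $\|z(t)\|\le Me^{-\lambda t}\|z(0)\|$.*

*Proof.* Consider the plant $\phi_i(x,u)=\sum_ju_{ij}\tilde W_{ij}x_j$ with inputs $u_{ij}\in[0,1]$. Given a solution $z$ of (4), set $u_{ij}=\theta_{ij}$ for $i,j\le n$ and $u_{ij}=0$ otherwise. The trajectories $(z,0)$ and $0$ have the same input and output. An observer started from a box containing both must enclose both, so estimability forces $z\to0$.

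Now let (4) be stable. The solutions with $\|z(0)\|=1$ form a compact set under locally uniform convergence, by the Arzelà–Ascoli theorem and weak-* compactness of the gates. Each has $\|z(t)\|<1/2$ at some $t\ge1$. This is an open condition, so finitely many times $t$ suffice. Homogeneity and Grönwall's inequality give the exponential bound.

Recover the measured states as $h_i^{-1}(y_i)$ and feed them into a copy $\hat x$ of the first $n$ equations, started in the initial box. By the mean value formula, the error solves (4). Hence

$$\hat x(t)\pm Me^{-\lambda t}\|\overline x_0-\underline x_0\|\,\mathbf 1\tag{5}$$

gives an interval observer. ∎

The first part of the proof also shows that, if (4) is not stable, the plant used there has no convergent point estimator either.

### B. Arbitrary Observers

Our plan is to extract from any stable network a subnetwork that has only negative cycles and a comparable spectral radius. We then show that random gates destabilize this subnetwork unless its spectral radius is $O(\chi)$. We begin by concentrating the negative feedback at one node. The first step of the proof is an induction of the kind used in cluster expansions [20].

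**Lemma 3 (One Feedback Node).** *Let (4) be stable and $\rho(B)=4r$ with $r>1$. There are a node $v$ and a subgraph $H$ such that, after changing the signs of some coordinates, the edges of $H$ entering $v$ are negative and all its other edges are positive. Moreover,*

$$\sum_{\gamma\subset H,\ \gamma\ni v}B(\gamma)\,r^{-|\gamma|}>1,\qquad\rho(B_H)\ge r,\qquad\rho(B_{H-v})<1.\tag{6}$$

*Proof.* We first show that some node $v$ satisfies

$$\sum_{\gamma\ni v}B(\gamma)(2r)^{-|\gamma|}>1.\tag{7}$$

Suppose not, and put $\hat B=B/(4r)$. Then $\sum_{\gamma\ni v}\hat B(\gamma)2^{|\gamma|}\le1$ for every $v$. For a node set $U\ni v$, let $g(U,v)$ be the total $\hat B$-weight of the closed walks at $v$ inside $U$, including the empty walk.

We claim that $g(U,v)\le2$, by induction on $|U|$. By loop erasure and the induction hypothesis for $U\setminus\{v\}$, the excursions at $v$ inside $U$ have total weight at most $\sum_{\gamma\ni v}\hat B(\gamma)2^{|\gamma|-1}\le1/2$. A closed walk is a sequence of excursions, so $g(U,v)\le\sum_{k\ge0}2^{-k}=2$. Therefore $\sum_k\operatorname{tr}\hat B^k\le2n$. This contradicts $\rho(\hat B)=1$ and proves (7).

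Set $\sigma_v=1$, and choose $\sigma_*$ and $\sigma_i$, $i\ne v$, independently and uniformly from $\{\pm1\}$. Let $H$ consist of the edges $j\to i$ for which

$$\sigma_i\sigma_j\operatorname{sign}W_{ij}=\begin{cases}1,&i\ne v,\\ \sigma_*,&i=v.\end{cases}$$

Along a cycle starting at $v$, each edge prescribes one new random sign. So a cycle $\gamma\ni v$ lies in $H$ with probability $2^{-|\gamma|}$. The expectation of the sum in (6) is thus the sum in (7), and we fix signs for which the first inequality in (6) holds. The closed walks at $v$ then have infinite total weight for $B_H/r$, so $\rho(B_H)\ge r$.

Use the coordinates $\sigma_iz_i$. If $\sigma_*=1$, opening exactly the gates of $H$ gives the matrix $-D+DB_H$, which is not Hurwitz. Hence $\sigma_*=-1$. Opening exactly the gates of $H-v$ gives $-D+DB_{H-v}$, so $\rho(B_{H-v})<1$. ∎

**Lemma 4 (Removing Positive Cycles).** *If (4) is stable and $\rho(B)>4$, then some subgraph $H'$ has only negative cycles and satisfies $\rho(B_{H'})\ge\rho(B)/4-1$.*

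*Proof.* Take $v,H$ from Lemma 3 and a nonzero $p\ge0$ with $B_Hp=\rho(B_H)p$. Every nonempty node set $R$ with $v\notin R$ contains a node $i$ such that

$$\sum_{j\in R}(B_H)_{ij}\,p_j\le p_i.$$

Otherwise the restriction of $p$ to $R$ would be nonzero, and Proposition 1 would give $\rho(B_{H-v})\ge1$.

Start with $R$ equal to all nodes except $v$. Choose such an $i$, keep only those edges of $H$ into $i$ that come from outside $R$, and remove $i$ from $R$. Repeat until $R$ is empty, and keep all edges of $H$ into $v$. The resulting graph $H'$ satisfies $B_{H'}p\ge(\rho(B_H)-1)p$, which gives the bound.

An edge of $H'$ into $i\ne v$ comes from $v$ or from a node removed before $i$. So every cycle of $H'$ passes through $v$. It is negative by Lemma 3, since sign changes of coordinates preserve the signs of cycles. ∎

The next lemma is the central step. Each node alternates between receiving and sending. A receiving node affects no other node, so it can choose the sign of its response without changing its own inputs. The price is that a signal returning quickly to a slow node is unlikely to find it receiving.

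**Lemma 5 (Random Gates).** *Let $\chi\ge1$, and suppose that every cycle of the graph of $W$ satisfies $\kappa(\gamma)\le\chi^{|\gamma|}$. If (4) is stable, then $\rho(B)\le23\chi$.*

*Proof.* *Step 1: the gates.* Give each node $i$ an independent Poisson clock of rate $d_i$. At each ring, it switches between the modes *receive* and *send*. The initial modes are independent and uniform. Each receiving interval of each node carries an independent uniform sign $\sigma$.

Set $\theta_{ij}=1$ when $i$ receives, $j$ sends and $\sigma W_{ij}z_j>0$, where $\sigma$ is the current sign of $i$. Set $\theta_{ij}=0$ otherwise. A sending node only decays, so these gates are constant between rings. Start from $z(0)=\mathbf 1$, and define

$$m_i(t)=1_{\{i\text{ sends at }t\}}\;\mathbb E\big[\,|z_i(t)|\ \big|\ \text{all modes at all times}\big].$$

Let $E_i(s,t)$ be the event that $i$ receives at time $s$ and its clock rings exactly once in $(s,t]$.

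Suppose $i$ sends at time $t$ and its last receiving interval was $I$. Fix all random choices except the sign of $I$. The value of $z_i$ at the start of $I$, and the values of all other nodes during $I$, do not depend on that sign. So the two possible values $Z_\pm$ of $z_i(t)$ satisfy

$$Z_+-Z_-=\int_Ie^{-d_i(t-s)}\sum_j|W_{ij}|\,1_{\{j\text{ sends at }s\}}\,|z_j(s)|\,ds.$$

Since $|Z_+|+|Z_-|\ge Z_+-Z_-$, averaging over all signs gives

$$m_i(t)\ge\frac12\sum_jB_{ij}\int_0^td_ie^{-d_i(t-s)}\,1_{E_i(s,t)}\,m_j(s)\,ds.\tag{8}$$

In all other cases the right side is zero, so (8) always holds. Also, $m_i(t)=e^{-d_it}$ if $i$ sends throughout $[0,t]$.

*Step 2: expansion in walks.* Iterate (8) $N$ times, use the last observation, take expectations and integrate in $t$. This gives

$$\sum_i\int_0^\infty\mathbb E|z_i(t)|\,dt\ \ge\ \sum_{\omega}2^{-N}B(\omega)\int_{(0,\infty)^{N+1}}e^{-d_{i_0}\eta_0}\prod_{k=1}^Nd_{i_k}e^{-d_{i_k}\eta_k}\;P_\omega(\eta)\,d\eta.\tag{9}$$

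The sum is over walks $\omega=(i_0,\dots,i_N)$. With $t_k=\eta_0+\dots+\eta_k$, the number $P_\omega(\eta)$ is the probability that $i_0$ sends throughout $[0,t_0]$ and that $E_{i_k}(t_{k-1},t_k)$ holds for all $k\ge1$.

Call $k$ a *return* if $i_k$ occurs earlier in $\omega$, and let $k'$ be its latest earlier position. Put $\Delta_k=\sum_{k'<j<k}\eta_j$ for a return, and $\Delta_k=\infty$ otherwise. A node $i$ that is sending will be receiving after a time $\Delta$ with probability $\frac12(1-e^{-2d_i\Delta})$. Independence of the clocks and the Markov property therefore give

$$P_\omega(\eta)=\tfrac12e^{-d_{i_0}\eta_0}\prod_{k=1}^N\tfrac12\big(1-e^{-2d_{i_k}\Delta_k}\big)\,d_{i_k}\eta_k\,e^{-d_{i_k}\eta_k}.$$

No $\Delta_k$ involves $\eta_0$. Substituting $\eta_k=\tau_{i_k}\xi_k$ for $k\ge1$, the term of $\omega$ in (9) becomes

$$\frac{\tau_{i_0}}4\,16^{-N}B(\omega)\;\mathbb E\prod_{k\text{ a return}}\big(1-e^{-2d_{i_k}\Delta_k}\big),\tag{10}$$

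where the $\xi_k$ are independent with density $4\xi e^{-2\xi}$.

For a return $k$, put

$$S_k=\sum_{k'<j<k}\tau_{i_j},\qquad q_k=\max(1,\tau_{i_k}/S_k),\qquad\bar\xi_k=\Delta_k/S_k.$$

Here $S_k>0$ because there are no self-loops, and $\bar\xi_k$ is a convex combination of the $\xi_j$. Since $d_{i_k}\Delta_k\ge\bar\xi_k/q_k$, concavity gives

$$1-e^{-2d_{i_k}\Delta_k}\ge q_k^{-1}\big(1-e^{-2\bar\xi_k}\big).$$

The function $\xi\mapsto\ln(1-e^{-2\xi})$ is also concave, so

$$\mathbb E\ln\big(1-e^{-2\bar\xi_k}\big)\ge\mathbb E\ln\big(1-e^{-2\xi_1}\big)=-\sum_{j\ge1}\frac1{j(j+1)^2}=-\Big(2-\frac{\pi^2}6\Big).$$

By Jensen's inequality and $16e^{2-\pi^2/6}<23$, expression (10) is at least

$$\frac{\tau_{i_0}}4\,23^{-N}B(\omega)\prod_kq_k^{-1}.\tag{11}$$

*Step 3: $\prod_kq_k\le\chi^N$.* Call the interval $[k',k]$ *costly* if $q_k>1$. Every node in its interior then has a smaller time constant than $i_k$. Two costly intervals cannot cross, because $k'<j'<k<j$ would give $\tau_{i_j}<\tau_{i_k}<\tau_{i_j}$. Distinct returns also have distinct left endpoints and distinct right endpoints. Hence two costly intervals either share no step, or one lies strictly inside the other.

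From a costly interval $[k',k]$, delete the steps of all costly intervals inside it. The deleted parts are closed walks, so an excursion at $i_k$ remains. Its loop erasure is a cycle $\gamma_k$ whose slowest node is $i_k$ and whose other time constants sum to at most $S_k$. Thus

$$q_k\le\kappa(\gamma_k)\le\chi^{|\gamma_k|}.$$

Different costly intervals retain disjoint sets of steps. So $\sum_k|\gamma_k|\le N$, which proves the claim.

*Step 4: conclusion.* By (9), (11) and Step 3, for every $N$,

$$\sum_i\int_0^\infty\mathbb E|z_i(t)|\,dt\ \ge\ \frac{\min_i\tau_i}4\cdot\frac{\mathbf 1^\top B^N\mathbf 1}{(23\chi)^N}\ \ge\ \frac{\min_i\tau_i}4\Big(\frac{\rho(B)}{23\chi}\Big)^N.$$

The left side does not depend on $N$ and is finite by Lemma 2. Hence $\rho(B)\le23\chi$. ∎

For the opposite direction, we bound the overshoot after a zero crossing, as is done for delayed negative feedback [13].

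**Lemma 6 (Stiff Negative Cycles).** *If the edges of $W$ form a single negative cycle $\gamma$ and $B(\gamma)<\kappa(\gamma)$, then (4) is stable.*

*Proof.* Nodes outside $\gamma$ simply decay. Number the cycle $0,\dots,k-1$, starting at its slowest node, and put $G=B(\gamma)$. After rescaling the coordinates by nonzero constants,

$$\tau_0\dot z_0=-z_0-G\theta_0z_{k-1},\qquad\tau_j\dot z_j=-z_j+\theta_jz_{j-1}\quad(1\le j<k).$$

Let $M(t)=\max_{s\le t}\|z(s)\|$ and $q=G/\kappa(\gamma)<1$. Suppose $z_0(t)>0$. Let $t_0$ be the last zero of $z_0$ before $t$, or $0$ if there is none. Almost everywhere on $(t_0,t)$,

$$z_0^-=0,\qquad\tau_0\dot z_0\le Gz_{k-1}^-,\qquad\tau_j\tfrac d{dt}z_j^-\le-z_j^-+z_{j-1}^-\quad(j\ge1).$$

These inequalities telescope, so $\tau_0z_0+G\sum_{j\ge1}\tau_jz_j^-$ is nonincreasing there. It follows that $z_0(t)\le M(0)+qM(t)$, and the same holds for $-z_0$ by symmetry.

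For $j\ge1$, we have $|z_j(t)|\le\max\big(|z_j(0)|,\max_{s\le t}|z_{j-1}(s)|\big)$. Thus $M(t)\le M(0)+qM(t)$, that is,

$$\|z(t)\|\le\|z(0)\|/(1-q).\tag{12}$$

Finally, $e^{\lambda t}z(t)$ solves (4) with $D-\lambda I$ in place of $D$, and the strict hypothesis persists for small $\lambda>0$. So $e^{\lambda t}z(t)$ is bounded and $z\to0$. ∎

Together, these lemmas answer the first part of Problem 1.

**Theorem 1 (Worst-Case Conservatism).** *Consider plants (1) under Assumptions 1–2. For every signed graph $\Sigma$ with at least one cycle and every positive diagonal $D$,*

$$\chi(\Sigma,D)\ \le\ \Gamma(\Sigma,D)\ \le\ 96\,\chi(\Sigma,D).$$

*In particular, if $W$ conforms to $\Sigma$ and $\rho(B)>96\chi(\Sigma,D)$, then some plant with these bounds has no convergent observer.*

*Proof.* Write $\chi=\chi(\Sigma,D)$. Let $(D,W)$ be estimable, with $W$ conforming to $\Sigma$. Then (4) is stable, and we may assume $\rho(B)>4$. The subgraph $H'$ of Lemma 4 is stable and has only negative cycles, so Lemma 5 applies to it. Therefore

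$$\rho(B)\le4\big(1+\rho(B_{H'})\big)\le4(1+23\chi)\le96\chi.$$

For the lower bound, support $W$ on one cycle $\gamma$, so that $\rho(B)=B(\gamma)^{1/|\gamma|}$. Lemma 1 gives $\Gamma\ge1$. If $\gamma$ is negative, Lemmas 2 and 6 give $\Gamma\ge\kappa(\gamma)^{1/|\gamma|}$. ∎

**Corollary 1 (Stiffness and Cycle Length).** *In the setting of Theorem 1, suppose that $\max_i\tau_i/\min_i\tau_i\le K$ and that every negative cycle has length at least $g\ge2$. Then $\Gamma\le96K^{1/g}$. For every $K\ge1$ and integer $g\ge2$, some such network has $\Gamma\ge\frac34K^{1/g}$.*

*Proof.* Every cycle has $\kappa(\gamma)\le K$. Conversely, a negative cycle with time constants $K,1,\dots,1$ and length $g$ has $\kappa=K/(g-1)$, and $(g-1)^{1/g}<4/3$. ∎

The upper bounds extend to off-diagonal Jacobian intervals that contain zero in their interior. Let $W_{ij}$ be an endpoint of largest modulus. The enlarged class contains the plants considered above, and the off-diagonal entries in the leading block of (3) are at most $3|W_{ij}|$. So the comparison test loses at most a further factor of three.

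### C. Quadratic Certificates

Call (4) *quadratically stable* if some $P\succ0$ satisfies $J^\top P+PJ\prec0$ for every matrix $J$ obtained from constant gates.

This is necessary for the usual LMI certificate of a Luenberger observer. Indeed, suppose that $\tilde P$ is a common Lyapunov matrix for all error matrices $J_f-LJ_h$ allowed by the Jacobian bounds. Set the couplings into measured states to zero, and test the Lyapunov inequality on vectors whose measured coordinates vanish. The gain $L$ drops out, and the leading block of $\tilde P$ serves as $P$.

**Theorem 2 (Quadratic Designs).** *If (4) is quadratically stable, then $\rho(B)<16\sqrt2<23$, whatever the graph and time constants.*

*Proof.* We may assume $\rho(B)=4r$ with $r>1$. Take $v$, $H$ and the coordinates from Lemma 3. Write $d=d_v$, and let $\delta$ be the $v$th unit vector. Put

$$A_0=-D+DB_{H-v},\qquad a=DB_H\delta,\qquad c=B_H^\top\delta.$$

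Then $a_v=c_v=0$ and $A_0\delta=A_0^\top\delta=-d\delta$. The matrices $A_0$, $A_0+a\delta^\top$ and $A_0-d\delta c^\top$ all arise from constant gates.

By the Neumann series, $G=-c^\top A_0^{-1}a$ is the total $B$-weight of the excursions at $v$ in $H$. Cycles have length at least two, so (6) gives $G>r^2$. It suffices to show that $G\le32$.

Let $Q=-(A_0^\top P+PA_0)\succ0$, and define the nonzero vectors

$$f_1=Pa,\quad g_1=\delta,\qquad f_2=-dP\delta,\quad g_2=c.$$

Quadratic stability gives $f_kg_k^\top+g_kf_k^\top\preceq Q$ for $k=1,2$. Consequently, there are $\lambda_k>0$ with

$$\big((\lambda_kf_k+\lambda_k^{-1}g_k)^\top x\big)^2\le2\,x^\top Qx\quad\text{for all }x.\tag{13}$$

To see this, use coordinates in which $Q=I$ and take $\lambda_k^2=\|g_k\|_2/\|f_k\|_2$. The largest eigenvalue of $f_kg_k^\top+g_kf_k^\top$ is $\|f_k\|_2\|g_k\|_2+f_k^\top g_k$, which equals $\frac12\|\lambda_kf_k+\lambda_k^{-1}g_k\|_2^2$.

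We test (13) on three vectors. First, $k=2$ and $x=\delta$ give $\lambda_2^2\le4/(dP_{vv})$.

Second, take $k=1$ and $x=P^{-1}\delta$. Then $f_1^\top x=0$ and $x^\top Qx=2d(P^{-1})_{vv}$, so

$$\lambda_1^2\ge\frac{(P^{-1})_{vv}}{4d}\ge\frac1{4dP_{vv}}.$$

Hence $\mu=\lambda_2/\lambda_1\le4$.

Third, take $x=-A_0^{-1}(\lambda_1a-\lambda_2d\delta)$ and $s=(x^\top Qx)^{1/2}$. Then

$$(\lambda_1f_1+\lambda_2f_2)^\top x=s^2/2,\qquad g_1^\top x=-\lambda_2,\qquad g_2^\top x=\lambda_1G.$$

Taking square roots in (13) and adding over $k$ gives $s^2/2-\mu+G/\mu\le2\sqrt2\,s$. Since $2\sqrt2\,s-s^2/2\le4$, we obtain $G\le\mu^2+4\mu\le32$. ∎

### D. Polynomial-Time Tests

Theorems 1 and 2 leave an unbounded gap on stiff networks. We now show that it cannot be closed efficiently in general. The reason is that a weakly coupled fast network transmits signs only along paths without repeated nodes, up to an exponentially small error.

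**Lemma 7 (Signs Follow Simple Paths).** *Let $W$ conform to $\Sigma$, and suppose that every cycle of $\Sigma$ through a node $v$ is negative. Let $d_i=1$ for $i\ne v$ and $|W_{ij}|\le1/(2nT)$. If a solution of (4) has $\|z(0)\|\le M$ and $z_v\ge0$ on $[0,T]$, then*

$$\Sigma_{vj}z_j(T)\le2Me^{-T}\quad\text{for every edge }j\to v.$$

*Proof.* By scaling, take $M=1$, and put $\zeta(t)=e^tz(t)$. For $i\ne v$ and $\sigma=\pm1$, let $I(i,\sigma,t)$ be the maximum of $0$ and of $\sigma\Sigma_{ij}\zeta_j(s)$ over edges $j\to i$ and times $s\in[0,t]$. Integrating (4) gives

$$\sigma\big(\zeta_i(t)-\zeta_i(s)\big)\le\tfrac12I(i,\sigma,t),\qquad0\le s\le t\le T.\tag{14}$$

Suppose the conclusion fails for $j$. Start from $(i_0,\sigma_0,t_0)=(j,\Sigma_{vj},T)$ and write $m_k=\sigma_k\zeta_{i_k}(t_k)$, so that $m_0>2$. If $i_k\ne v$ and $m_k>2$, then (14) gives

$$I(i_k,\sigma_k,t_k)\ge2(m_k-1)>m_k.$$

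Choose a node $i_{k+1}$ and a time $t_{k+1}\le t_k$ that attain this maximum, and put $\sigma_{k+1}=\sigma_k\Sigma_{i_ki_{k+1}}$. Then $m_{k+1}=I(i_k,\sigma_k,t_k)>m_k$. Continue until $v$ is reached.

No node repeats. Indeed, suppose $i_{k'}=i_k\ne v$ with $k'>k$.

- If $\sigma_{k'}=\sigma_k$, then $m_{k'+1}\le m_{k+1}$, because $I$ is nondecreasing in time. This contradicts the strict increase of the $m_k$.
- If $\sigma_{k'}=-\sigma_k$, then (14) gives $m_k+m_{k'}\le\frac12m_{k+1}\le\frac12m_{k'}$, which is impossible.

So the process ends at some $i_k=v$. Since $m_k>0$ and $\zeta_v\ge0$, we have $\sigma_k=1$. But $\sigma_k$ is the sign of the cycle $v\to i_{k-1}\to\dots\to i_0\to v$, a contradiction. ∎

**Theorem 3 (Inapproximability).** *Fix an integer $p\ge1$. Given rational $n\times n$ matrices $D,W$ for plants (1) without sensors, it is NP-hard to distinguish between the following cases:*

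1. *$(D,W)$ is not estimable;*
2. *$(D,2^{n^p}W)$ is estimable.*

*This holds even if all leak rates equal one, except for a single exponentially small rate.*

*Proof.* We use the standard link between disjoint paths and path parity (cf. [21]). Take an instance of Proposition 2. Delete its self-loops and the edges leaving $\beta_1$, which does not change the answer, and make the remaining edges positive. Add a node $v$, a positive edge $v\to\alpha_1$, and negative edges $\beta_1\to\alpha_2$ and $\beta_2\to v$. The resulting graph $\Sigma$ has $n\ge5$ nodes. It has a positive cycle through $v$ exactly when the disjoint paths exist.

Set

$$T=n^{p+2},\quad w=\frac1{2nT},\quad w_0=2^{-n^p}w,\quad W=w_0\Sigma,\quad d_v=w_0^{\,n},\quad d_i=1\ \ (i\ne v).$$

These numbers have polynomial bit length. Also $e^{-T}\le d_v$, because

$$\ln(1/d_v)=n\ln(2n^{p+3})+n^{p+1}\ln2\le4n^{p+1}\le T.$$

If there is a positive cycle $\gamma\ni v$, then $B(\gamma)=w_0^{|\gamma|-n}\ge1$. Opening only its gates gives a matrix that is not Hurwitz, so case 1 holds.

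Otherwise, consider (4) with the coupling matrix $2^{n^p}W=w\Sigma$. We claim that if $\|z\|\le M$ on $[0,t]$, then

$$\|z(t)\|\le e^{-d_vt}\|z(0)\|+M/2.\tag{15}$$

For coordinates $i\ne v$, this follows from variation of constants and $nw\le1/2$.

For $v$, assume by symmetry that $z_v(t)>0$. Let $t_0$ be its last zero before $t$, or $0$ if there is none. The initial value at $t_0$ contributes at most $e^{-d_vt}\|z(0)\|$. The single edge into $v$ contributes at most $wTM\le M/4$ during the first $T$ time units after $t_0$. At later times, Lemma 7, applied to the preceding window of length $T$, bounds this input from above by $2wMe^{-T}$. Its remaining contribution is thus at most $2wMe^{-T}/d_v\le M/4$. This proves (15).

Taking $M=\max_{s\le t}\|z(s)\|$ in (15) shows that $\|z\|\le2\|z(0)\|$ at all times. Applying (15) from arbitrarily late initial times gives $\limsup\|z\|\le\frac12\limsup\|z\|$. So $z\to0$, and case 2 holds by Lemma 2. ∎

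Thus, unless P = NP, every polynomial-time sufficient condition for estimability rejects some bounds that remain estimable when all couplings are multiplied by $2^{n^p}$. Exponential stiffness is necessary for this conclusion. By Corollary 1, the comparison test is always within a factor $96\sqrt K$ of the true threshold, where $K$ is the ratio of the extreme time constants.

## V. Illustrative Examples

### A. CT System Example

Consider the plant without sensors

$$\dot x_1=-10^{-4}x_1+\phi_1(x_2,u),\qquad\dot x_2=-x_2+\phi_2(x_1,u),$$

where $\partial\phi_1/\partial x_2\in[-\frac14,0]$ and $\partial\phi_2/\partial x_1\in[0,1]$. Here $\rho(B)=50$ and $\chi=100$. The comparison test fails, and by Theorem 2 there is no common quadratic Lyapunov function.

Nevertheless, Lemma 6 applies. Take $\lambda=5\cdot10^{-5}$ and use (12) for $D-\lambda I$. The rescaled coordinates are $(z_1,(1-\lambda)z_2)$, and $q=1/(4(1-\lambda)^2)$. It follows that (5) is an interval observer with this $\lambda$ and $M=3/2$.

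The advantage depends on the cycle having only one slow node. If a second node with time constant $10^4$ is inserted into it, then $\chi=1$. This remains true however large the two equal slow time constants are made.

### B. DT System Example

The discrete-time (DT) counterpart without leak terms is elementary and shows no such effect. Consider $x_{t+1}=\phi(x_t,u_t)$ without sensors, where $\partial\phi_i/\partial x_j$ lies between $0$ and $W_{ij}$ and diagonal entries are allowed. The comparison test is $\rho(|W|)<1$, and Lemma 2 holds with the same proof.

The gates of different rows can be chosen independently, and

$$\max_{\theta}\Big|\sum_j\theta_{ij}W_{ij}z_j\Big|=\tfrac12\big(|W||z|\big)_i+\tfrac12\big|(Wz)_i\big|.\tag{16}$$

Starting from a Perron vector of $|W|$, we see that estimability requires $\rho(|W|)<2$.

The constant 2 is best possible. Let $W$ be $r/n$ times a Hadamard matrix of order $n$, so that $\rho(|W|)=r$. By (16), each step multiplies $\|z\|_2$ by at most $\frac r2(1+n^{-1/2})$. Hence every $r<2$ is estimable when $n$ is a sufficiently large power of two.

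## VI. Conclusion

For CT networks with a diagonal leak, sign-stable couplings whose derivatives may vanish, and sensors on individual states, we determined the worst-case conservatism of the mixed-monotone comparison test up to a universal constant. It is governed by the stiffest negative cycle and does not otherwise depend on the size of the network. Common quadratic Lyapunov functions recover at most a constant factor of this loss. For unrestricted time constants, recovering it in general is NP-hard, even within an exponential factor. The best constants remain open, as do the cases of sensors that mix several states and of coupling derivatives bounded away from zero.
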